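# The Width Required by NTK-Guided Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Train-free neural architecture search scores many candidates by their finite-width Neural Tangent Kernel (NTK), whereas concentration results for deep networks concern one architecture fixed in advance. We determine the width $m$ at which the NTK is reliable on a whole search space of depth $L$. When each layer may use ReLU or LeakyReLU, width $m\gg L\log L$ suffices for any single candidate, but the threshold for all candidates together is $m\asymp L^2$. Between these widths, a greedy search can turn the normalized NTK into the Laplace kernel of any prescribed points, whatever the inputs are. In particular, it can make random labels appear easy to learn. When skip connections are also searched and candidates are initialized independently, the threshold for the trace score rises to $m\asymp L^3$.

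## 1 Introduction

Neural architecture search (NAS) selects a network from a large set of candidates. Train-free methods score each candidate at random initialization, often through its NTK (Jacot et al., 2018). Zhu et al. (2022) develop a theory of this practice for search over activations and skip connections. They bound the minimum eigenvalue of the NTK at infinite and finite width (their Theorems 1 and 2), and give a generalization bound at a width exponential in the depth (their Theorem 3). Their algorithm, Eigen-NAS, ranks candidates by the trace of the NTK.

These theorems concern an architecture fixed before the weights are drawn, but a search chooses after looking at the weights. The fluctuations of a single ReLU network are governed by $L/m$ (Hanin and Nica, 2020), so one may hope to improve the theory to nearly linear width. This leads to our question: *how wide must the candidates be for the NTK to be reliable on the entire search space?*

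We study ReLU and LeakyReLU, the two activations favored by the searches of Zhu et al. Our contributions are as follows.

i) We prove an error bound with sub-Gaussian dependence on the confidence level. It gives the minimum eigenvalue of all activation patterns simultaneously when $m\gg L^2$.

ii) We prove a matching lower bound. A majority vote in each layer multiplies the minimum eigenvalue by $\exp(\Theta(L/\sqrt m))$.

iii) For $L\log L\ll m\ll L^2$, we construct a search that forges kernels. The NTK generalization bound, evaluated on the measured kernel, then fails on random labels.

iv) With skip connections and independent initializations, the threshold for the Eigen-NAS score is $m\asymp L^3$.

**Technical challenges.** A union bound over the search space needs failure probability $e^{-\Omega(L)}$, so each extra power of $\log(1/\delta)$ costs a power of $L$. We avoid this loss by following the logarithm of the distance between normalized features, in which the layer map is monotone and non-expansive. In the lower bounds, the architecture depends on the weights. We handle this with a backward-pass estimate that holds for adaptively chosen activations.

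## 2 Related work

**Train-free NAS:** NTK scores are used by Chen et al. (2021) and Xu et al. (2021), and label-dependent ones by Mok et al. (2022). Oymak et al. (2021) analyze activation search in two-layer networks. Selecting within a random network is known to be able to replace training (Ramanujan et al., 2020), using one decision per weight. Our searches make at most one binary decision per layer.

**The NTK at finite width:** Arora et al. (2019b) prove concentration at a width that is a high power of $L$. Hanin and Nica (2020) compute moments of the diagonal. The closest work is Buchanan et al. (2021), from whom we take the idea of martingale estimates for angles and backward features. For one ReLU network, they need width linear in $L$ times a higher power of $\log(1/\delta)$. Terjék and González-Sánchez (2025) treat one network with a leaky activation and widths growing quadratically with the layer index. A union bound over these estimates does not reach $L^2$, and they give no lower bound for a searched architecture.

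## 3 Problem Settings

*Notation:* The slope $\eta\in(0,1)$ is fixed, and $c,C>0$ depend only on $\eta$ unless stated otherwise. We write $\|\cdot\|_{\max}$ for the largest absolute entry. In asymptotic statements, $L\to\infty$ with the data fixed, and $u\ll v$ means $u/v\to0$.

### 3.1 Neural Networks and Search Space

We use the network of Zhu et al.:
$$f_0=x,\qquad f_l=\sigma_{a_l}(W_lf_{l-1})+\alpha_lf_{l-1}\quad(1\le l\le L-1),\qquad f(x)=W_Lf_{L-1}.$$
Here $\sigma_a(z)=\max(z,az)$, $a_l\in\{0,\eta\}$, $\alpha_l\in\{0,1\}$ and $\alpha_1=0$. Hidden layers have width $m$, and all weights are independent $\mathcal N(0,1/m)$.

Let $\mathcal A_{\rm all}$ be the set of these architectures, and $\mathcal A_{\rm act}$ the subset without skip connections. For an architecture $a$, let $\Theta_a=JJ^\top$ be the $N\times N$ empirical NTK, where $J$ is the Jacobian of the outputs with respect to the weights. Let $\Theta_a^\infty$ be its limit as $m\to\infty$.

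### 3.2 Algorithm (Search Strategy)

Under *shared initialization*, all candidates use the same weights. Under *independent initialization*, each draws its own. Our upper bounds hold for both.

Our constructions for shared initialization are *forward rules*. Such a rule passes through the layers once and chooses $a_l$ after seeing the preactivations of the training inputs in layers $1,\dots,l$. It has *budget* $s$ if $a_l$ is deterministic outside a fixed set of at most $s$ layers, which we call adaptive.

## 4 Main result

### 4.1 Assumptions

**Assumption 1.** The inputs $x_1,\dots,x_N$, with $N\ge2$, are distinct unit vectors.

### 4.2 Recursive NTK

Put
$$\chi_a=\frac{1+a^2}{2},\qquad \kappa_a=\frac{(1-a)^2}{\pi(1+a^2)},\qquad s_a=\frac{1-a^2}{1+a^2}.$$
For $a\in\mathcal A_{\rm act}$, let $\hat K_a$ and $K_a$ be $\Theta_a$ and $\Theta_a^\infty$ divided by $L\prod_l\chi_{a_l}$. Let $\bar\theta_0$ be the angle between $x_i$ and $x_j$. The usual NTK recursion reads
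$$\cos\bar\theta_l=\cos\bar\theta_{l-1}+\kappa_{a_l}(\sin\bar\theta_{l-1}-\bar\theta_{l-1}\cos\bar\theta_{l-1}),$$
$$K_a^{ij}=\frac1L\sum_{l=1}^{L}\cos\bar\theta_{l-1}\prod_{k=l}^{L-1}(1-\kappa_{a_k}\bar\theta_{k-1}).\tag{1}$$

### 4.3 Minimum Eigenvalue of NTK under activation search

**Theorem 1.** Let $\mathcal S\subseteq\mathcal A_{\rm act}$, $\delta\in(0,1)$ and $m\ge CL\log(NL|\mathcal S|/\delta)$. With probability at least $1-\delta$,
$$\max_{a\in\mathcal S}\|\hat K_a-K_a\|_{\max}\le C\sqrt{\frac{L\log(NL|\mathcal S|/\delta)}{m}}.$$
Moreover, uniformly over $\mathcal A_{\rm act}$, we have $K_a=(1-\rho_a)I+\rho_a\mathbf 1\mathbf 1^\top+o(1)$, where
$$\rho_a=\frac1L\sum_{l=1}^{L-1}\Big(\frac{S_l}{S_{L-1}}\Big)^3\le1-c,\qquad S_l=\sum_{k\le l}\kappa_{a_k}.$$

**Remark:** One architecture needs only $m\gg L\log L$. Over the whole space, the error is $O(L/\sqrt m)$. Thus for $m\gg L^2$, with probability tending to one, every candidate satisfies
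$$\lambda_{\min}(\Theta_a)=(1-\rho_a+o(1))\,L\prod_l\chi_{a_l}.$$
On this space, the two-sided estimate in Theorem 2 of Zhu et al. becomes an asymptotic equality that holds for the output of any search.

The rate $L/\sqrt m$ cannot be improved. Let $a^+$ use ReLU in a layer exactly when more than half of its preactivations on $x_1$ are positive. Let $a^-$ use ReLU exactly when more than half are negative.

**Theorem 2.** Under shared initialization, suppose $L=O(\sqrt m)$, and set $\nu=\frac{2\eta^2}{(1+\eta^2)\sqrt{2\pi m}}$. With probability tending to one,
$$\hat K_{a^\pm}=e^{\pm\nu L}K_{a^\pm}+O\big(\sqrt{L\log L/m}\big),\qquad 
\frac{\lambda_{\min}(\Theta_{a^\pm})}{\lambda_{\min}(\Theta^\infty_{a^\pm})}=e^{\pm(1+o(1))\nu L}.$$

Below the threshold, the search also controls the shape of the kernel.

**Theorem 3.** Under shared initialization, suppose $L\log L\ll m\ll L^2$. Fix $\gamma>0$ and any points $u_1,\dots,u_N$ of a Euclidean space. There is a forward rule with budget $O(\sqrt m)$ whose output $a\in\mathcal A_{\rm act}$ satisfies, with probability tending to one,
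$$\max_{i,j}\left|\frac{N\,\Theta_a^{ij}}{\operatorname{tr}\Theta_a}-e^{-\|u_i-u_j\|}\right|\le\gamma .$$

**Remark:** The points $u_i$ need have no relation to the inputs. Taking a regular simplex puts $N\lambda_{\min}/\operatorname{tr}\Theta_a$ near any desired value in $[0,1]$. Together, Theorems 1–3 show that for shared weights and $m\gg L\log L$, the error $\max_a\|\hat K_a-K_a\|_{\max}$ vanishes in probability if and only if $m\gg L^2$.

### 4.4 Trace of NTK under skip connection search

**Theorem 4.** (i) Let $\mathcal S\subseteq\mathcal A_{\rm all}$ and $m\ge CL^2\log(NL|\mathcal S|/\delta)$. With probability at least $1-\delta$,
$$\max_{a\in\mathcal S}\left|\frac{\operatorname{tr}\Theta_a}{\operatorname{tr}\Theta_a^\infty}-1\right|\le CL\sqrt{\frac{\log(NL|\mathcal S|/\delta)}m}.$$

(ii) Under independent initialization, suppose $m\ge CL^2\log L$. With probability tending to one, some all-ReLU architecture in $\mathcal A_{\rm all}$ has
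$$\frac{\operatorname{tr}\Theta_a}{\operatorname{tr}\Theta_a^\infty}\ge \frac{cL^3}{Nm}.$$

**Remark:** Since $\log|\mathcal A_{\rm all}|\asymp L$, the two parts meet at $m\asymp L^3$. The limit, computed in (10), contains a contribution from the mean of the activation that is absent from Lemma 1 of Zhu et al.

### 4.5 Connection to Generalization Error Bound

The scale-free form of the leading term in Theorem 3 of Zhu et al. is
$$\mathcal B(\Theta,y)=\frac1N\sqrt{\operatorname{tr}\Theta\cdot y^\top\Theta^{-1}y}.$$
For a kernel fixed in advance, it bounds the test error up to logarithmic factors and a confidence term (Arora et al., 2019a; Cao and Gu, 2019).

**Corollary 5.** Under shared initialization, the following hold with probability tending to one.

1. If $m\gg L^2$, then $\mathcal B(\Theta_a,y)=(1+o(1))\mathcal B(\Theta_a^\infty,y)$ for all $a\in\mathcal A_{\rm act}$ and $y\in\{\pm1\}^N$.
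2. If $L\log L\ll m\ll L^2$, then for every $y\in\{\pm1\}^N$ a forward rule finds $a$ with $\mathcal B(\Theta_a,y)\le\sqrt{7/N}$.

**Remark:** If labels are independent coin flips, every classifier has test error $1/2$. Since $N$ is arbitrary, no bound $\tilde O(\mathcal B(\Theta_a,y))+O(\sqrt{\log(1/\delta)/N})$ with constants free of $L$ and $m$ holds for searched architectures in the second regime. This does not contradict Zhu et al., whose bound uses the limiting kernel. It shows how far the width can be lowered before the measured kernel stops being a valid substitute.

### 4.6 Proof sketch

Each layer perturbs the geometry of the features by $O(m^{-1/2})$. For a fixed architecture, these perturbations form a martingale and add up to $\sqrt{L/m}$. A search picks the more favorable of two perturbations in each layer, so they add up to $L/\sqrt m$. This is the greedy principle of online vector balancing (Bansal and Spencer, 2020). We show that it steers all angles and the norm independently. With skip connections, the NTK can also contain a term of order $L^2f(x)^2$, and selection among independent candidates enlarges $f(x)^2$ by a factor of order $L$.

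## 5 Conclusion

Activation search raises the width needed for a reliable NTK from nearly linear to quadratic in the depth. Below that width, the search can prescribe the kernel it measures.

Our thresholds are for fixed $N$, and we do not determine the best joint dependence on $N$. The lower bounds carry over to any larger search space, but the upper bounds do not cover Sigmoid, Tanh or Swish. With skip connections we treat only the trace, whose threshold under shared initialization remains between $L^2$ and $L^3$.

## Appendix introduction

Appendix A contains notation and concentration tools. Appendices B–E prove Theorems 1–4 in order. Corollary 5 is proved in Appendix D.

## A Background

### A.1 Symbols and Notation

Superscripts index inputs. Put $q_l^i=\|f_l^i\|^2$ and $\hat f_l^i=f_l^i/\|f_l^i\|$. Let $\theta_l^{ij}$ be the angle between $f_l^i$ and $f_l^j$, and put $d_l^{ij}=2-2\cos\theta_l^{ij}$. Bars denote infinite-width values for the realized architecture.

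Let $D_l^i$ be the diagonal matrix of activation derivatives. Put $b_l^i=\partial f(x_i)/\partial f_l^i$, $\Delta_l^i=D_l^ib_l^i$ and $\Delta_L^i=1$. Then $b_{L-1}=W_L^\top$, $b_{l-1}=W_l^\top\Delta_l+\alpha_lb_l$, and
$$\Theta^{ij}=\sum_{l=1}^L\langle f_{l-1}^i,f_{l-1}^j\rangle\langle\Delta_l^i,\Delta_l^j\rangle.\tag{2}$$

We use standard Gaussian conditioning. Let $\mathcal F$ be generated by all hidden preactivations, and let $P_l$ project onto the span of $f_l^1,\dots,f_l^N$. With an independent copy $W'$ of the weights, define
$$\tilde W_{l+1}=W_{l+1}(I-P_l)+W'_{l+1}P_l .$$
Under a forward rule, the forward pass uses $W_{l+1}$ only through $W_{l+1}P_l$. Hence $\tilde W_{l+1}$ has independent $\mathcal N(0,1/m)$ entries and is independent of $(\mathcal F,W_{l+2},\dots,W_L)$.

### A.2 Relevant Lemmas

For $\Lambda\ge1$, put
$$\xi=\sqrt{\Lambda/m},\qquad\varepsilon=\sqrt L\,\xi.$$
We always assume that $\varepsilon$ is sufficiently small. An event is *likely* if it has probability at least $1-CL^3e^{-\Lambda}$. In asymptotic statements, we take $\Lambda=4\log L$.

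Given a filtration, call $\zeta$ *small* if
$$\mathbb P(|\zeta|>t\mid\text{past})\le Ce^{-cm\min(t,t^2)}\quad\text{for all }t>0.$$
Call it a *noise term* if it is also conditionally centered. By Bernstein's inequality, a centered average of $m$ conditionally independent, uniformly sub-exponential variables is a noise term. A variable bounded by the sum of the absolute values of two small variables is small. A small variable has conditional mean $O(m^{-1/2})$, and subtracting this mean gives a noise term.

**Lemma 1.** For adapted small variables $\zeta_1,\dots,\zeta_L$, the following are likely.

1. $\max_l|\zeta_l|\le C\xi$.
2. If they are noise terms, their sum over every interval is $O(\varepsilon)$.
3. For a given deterministic set $I$, $\sum_{l\in I}|\zeta_l|\le C(|I|/\sqrt m+\varepsilon)$.

*Proof.* Part 1 is a union bound. Integrating the tail gives $\mathbb E[e^{|\lambda\zeta|}\mid\text{past}]\le Ce^{C\lambda^2/m}$ for $|\lambda|\le cm$. For a noise term, this implies $\mathbb E[e^{\lambda\zeta}\mid\text{past}]\le e^{C\lambda^2/m}$: use Taylor's formula for $|\lambda|\le c\sqrt m$, and absorb the prefactor otherwise. Chernoff's bound with $\lambda=\pm\sqrt{m\Lambda/L}$, applied to each partial sum, gives part 2. Part 3 is part 2 applied to the centered absolute values. ∎

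## B The upper bound for activation search

In Appendices B–D, we replace $\sigma_a$ by $\phi_a=\sigma_a/\sqrt{\chi_a}$. By homogeneity, the right side of (2) then equals $L\hat K^{ij}$. Note that
$$\phi_a(z)=z\phi_a'(z),\qquad\phi_a'(z)^2=1+s_a\operatorname{sgn}z.\tag{3}$$

### B.1 Relevant Lemmas

In layer $l$, put $g^i=\sqrt m\,W_l\hat f_{l-1}^i$, and let $\operatorname{avg}$ denote the average over the $m$ coordinates. Define
$$U_l^i=\operatorname{avg}\phi(g^i)^2,\qquad T_l^{ij}=\operatorname{avg}\phi'(g^i)\phi'(g^j),\qquad V_l^{ij}=\frac{\operatorname{avg}(\phi(g^i)-\phi(g^j))^2}{d_{l-1}^{ij}}\quad(i\ne j).$$
Thus $U_l^i=q_l^i/q_{l-1}^i$. For a fixed slope $a$ and $\theta=\theta_{l-1}^{ij}$, the arc-cosine formulas (Cho and Saul, 2009) give the conditional means $1$, $1-\kappa_a\theta$ and $1-\kappa_aH(\theta)$, respectively, where
$$H(\theta)=\frac{\int_0^\theta t\sin t\,dt}{\int_0^\theta\sin t\,dt}=\frac23\theta+O(\theta^3).$$
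The function $H$ increases to $\pi/2$, so the last mean is at least $1/2$.

For each slope, the deviations from these means are noise terms, because $\phi$ is $\sqrt2$-Lipschitz. So is $(U_l^i-U_l^j)/(d_{l-1}^{ij})^{1/2}$. It is likely that all of them are $O(\xi)$. On this event, no $q_l$ or $d_l$ vanishes; we set all later errors to zero if one does.

The identity
$$d_l^{ij}=\frac{d_{l-1}^{ij}V_l^{ij}-\big(\sqrt{U_l^i}-\sqrt{U_l^j}\big)^2}{\sqrt{U_l^iU_l^j}}$$
now gives
$$\log\frac{d_l^{ij}}{d_{l-1}^{ij}}=\log V_l^{ij}-\tfrac12\log U_l^i-\tfrac12\log U_l^j+O(\xi^2).\tag{4}$$
At infinite width, $\bar d_l=\bar d_{l-1}(1-\kappa_{a_l}H(\bar\theta_{l-1}))$. Since $H(\theta)\ge c\theta$, this gives $\bar\theta_l\le C/(l+1)$. Together with (4), it also gives $\theta_l,\bar\theta_l\le\pi-c$ for $l\ge1$.

**Lemma 2.** (a) Suppose $\log(d_l/d_{l-1})=\log(1-\kappa_{a_l}H(\theta_{l-1}))+e_l$, where every interval sum of the $e_l$ has absolute value at most $E$. Then $|\log(d_l/\bar d_l)|\le E$ for all $l$.

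(b) For a forward rule with budget $A\sqrt m$, it is likely that all $q_l^i$, all $d_l^{ij}/\bar d_l^{ij}$, and all products of $T_k^{ii}$ over intervals are $e^{O(A+\varepsilon)}$.

*Proof.* (a) In the variable $z=\log d$, the noiseless map is $z\mapsto z-G(z)$ with $G$ increasing. The map itself is also increasing, since the derivative of $\bar d_l$ with respect to $\bar d_{l-1}$ is $1-\kappa_{a_l}\bar\theta_{l-1}\ge0$.

Suppose $z_l>\bar z_l$, and take the last $k<l$ with $z_k\le\bar z_k$. Monotonicity of the map gives $z_{k+1}-\bar z_{k+1}\le e_{k+1}$. At each later step $r\le l$, monotonicity of $G$ shows that the difference grows by at most $e_r$. Hence $z_l-\bar z_l\le E$. The other sign is symmetric.

(b) Take logarithms of $U$, $V$ and $T^{ii}$. Each differs from the logarithm of its mean for the selected slope by a small variable plus $O(\xi^2)$. Outside the adaptive layers, that variable is a noise term. By Lemma 1, all interval sums of these errors are $O(A+\varepsilon)$. Now use (4) and (a). ∎

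**Lemma 3.** For a forward rule with budget $A\sqrt m$, it is likely that, for all $i,j,l$,
$$\langle\Delta_l^i,\Delta_l^j\rangle=\prod_{k=l}^{L-1}T_k^{ij}+O(\varepsilon).$$
The constants, including the required smallness of $\varepsilon$, may depend on $A$ and $N$.

*Proof.* We have $0\le T^{ij}\le(T^{ii}T^{jj})^{1/2}$. By Lemma 2, we may work on the $\mathcal F$-measurable event that all interval products of the $T_k^{ij}$ are at most a constant $C_1$.

First, we bound $p_l^i=P_lb_l^i$. Let $v_l$ be a unit vector determined by $W_1,\dots,W_l$, and put $v_k=D_k^iW_kv_{k-1}$ for $k>l$. Then
$$\|v_k\|^2/\|v_{k-1}\|^2=\operatorname{avg}\,(1+s_{a_k}\operatorname{sgn}g^i)z^2,\qquad z=\sqrt m\,W_kv_{k-1}/\|v_{k-1}\|.$$
For each slope, this has conditional mean one, by the symmetry $W_k\mapsto-W_k$. As in Lemma 2(b), it is likely that $\|v_{L-1}\|\le C$. Since $W_L$ is independent of $v_{L-1}$, it is likely that $\langle v_l,b_l^i\rangle=W_Lv_{L-1}=O(\xi)$. Applying this to an orthonormal basis of the range of $P_l$ gives $\|p_l^i\|\le C\xi$.

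Next, condition on $\mathcal F$ and reveal the weights from the top down. For the top step, use the convention $P_{L-1}=0$. We have
$$b_l^i=p_l^i+(I-P_l)\tilde W_{l+1}^\top\Delta_{l+1}^i.$$
Both $\Delta_{l+1}^i$ and $p_l^i=(W_{l+1}P_l)^\top\Delta_{l+1}^i$ are determined by the past. Suppose that $\|\Delta_{l+1}^i\|^2\le C_1+1$ and $\|p_l^i\|\le C\xi$ for all $i$.

Expand $\langle\Delta_l^i,\Delta_l^j\rangle=(b_l^i)^\top D_l^iD_l^jb_l^j$ in $\tilde W_{l+1}$. The constant term is $O(\xi^2)$. The linear terms are centered Gaussians of variance $O(1/m)$. The matrix $(I-P_l)D_l^iD_l^j(I-P_l)$ in the quadratic term has norm at most $2$ and trace $mT_l^{ij}+O(N)$. In its eigenbasis, the quadratic term is an average of independent sub-exponential variables. Hence
$$\langle\Delta_l^i,\Delta_l^j\rangle=T_l^{ij}\langle\Delta_{l+1}^i,\Delta_{l+1}^j\rangle+\zeta_l+O(\xi^2)$$
with a noise term $\zeta_l$. Set $\zeta_l=0$ if the supposed bounds fail.

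Unrolling this recursion multiplies the errors by $\mathcal F$-measurable weights bounded by $C_1$. By Lemma 1, it is likely that the total error is $O(\varepsilon)$ for every $l$. In particular, $\|\Delta_l^i\|^2\le C_1+1$, so the supposed bounds hold throughout by downward induction. ∎

### B.2 Proof of Theorem 1

Fix one architecture and one pair of inputs, and apply Lemmas 2 and 3 with $A=0$ and $N=2$. We obtain $q_l^i=1+O(\varepsilon)$. Since the angles stay away from $\pi$ after the input layer, we also obtain $\theta_l=\bar\theta_l(1+O(\varepsilon))$.

For $l\ge2$, let $\Sigma=-\sum_{k=l}^{L-1}\log(1-\kappa_{a_k}\bar\theta_{k-1})\ge0$. Lemma 1 gives
$$\prod_{k=l}^{L-1}T_k^{ij}=\exp\big(-(1+O(\varepsilon))\Sigma+O(\varepsilon)\big)=e^{-\Sigma}+O(\varepsilon),\tag{5}$$
because $\Sigma e^{-\Sigma/2}$ is bounded. The remaining factor $T_1^{ij}$ is within $O(\xi)$ of its mean. Thus each term of (2) is within $O(\varepsilon)$ of the corresponding term of the sum in (1). Take $\Lambda=C\log(NL|\mathcal S|/\delta)$ and a union bound over pairs and architectures.

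For the second claim, let $i\ne j$. The expansion of $H$ gives
$$\bar\theta_l=\bar\theta_{l-1}\big(1-\kappa_{a_l}\bar\theta_{l-1}/3+O(\bar\theta_{l-1}^2)\big).$$
Since $\bar\theta_l\le C/(l+1)$, it follows that
$$\frac1{\bar\theta_l}=\frac1{\bar\theta_0}+\frac{S_l}3+O(\log(l+1)),\qquad
\prod_{k=l+1}^{L-1}(1-\kappa_{a_k}\bar\theta_{k-1})=\Big(\frac{\bar\theta_{L-1}}{\bar\theta_l}\Big)^3(1+O(1/l)).\tag{6}$$
Substitution in (1) gives $K_a^{ij}=\rho_a+o(1)$. Finally, $S_l/S_{L-1}\le1-c$ in the lower half of the network, so $\rho_a\le1-c$. ∎

## C Proof of Theorem 2

We treat $a^+$; the proof for $a^-$ only changes the sign of the drift. The rule has budget $L=O(\sqrt m)$, so Lemma 2 gives $\vartheta_l:=\max_{i,j}\theta_{l-1}^{ij}\le C/l$.

In layer $l$, first reveal the signs of $g^1$. They determine $Z_l=\operatorname{avg}\operatorname{sgn}g^1$, and hence the slope.

Let $\Phi$ be one summand of $U^i$, $T^{ij}$ or $V^{ij}$ for a fixed slope $a$. The signs of $g^1,g^i,g^j$ in that coordinate agree with probability $1-O(\vartheta_l)$. When they agree, (3) gives $\Phi=(1+s_a\operatorname{sgn}g^1)\Psi$, where $\Psi$ is $(g^i)^2$, $1$ or $(g^i-g^j)^2/d_{l-1}^{ij}$. Each $\Psi$ has mean one and is invariant under $W_l\mapsto-W_l$. By Cauchy–Schwarz,
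$$\mathbb E[\Phi\mid\operatorname{sgn}g^1]=\mathbb E\Phi+\big(s_a+O(\sqrt{\vartheta_l})\big)\operatorname{sgn}g^1 .$$
Also $\mathbb E\Phi=1+O(\vartheta_l)$. Given the signs, the coordinates remain independent and sub-exponential. Therefore, for the selected slope,
$$\operatorname{avg}\Phi=(1+s_{a_l}Z_l)\,\mathbb E\Phi+\zeta_l+O(\xi\sqrt{\vartheta_l}),$$
where $\zeta_l$ is a noise term. The last errors sum to $O(\xi\sum_l l^{-1/2})=O(\varepsilon)$.

The common factor $1+s_{a_l}Z_l$ cancels in (4), so Lemma 2(a) gives $d_l^{ij}=\bar d_l^{ij}e^{O(\varepsilon)}$. Moreover,
$$s_{a_l}Z_l=s_\eta Z_l+(1-s_\eta)\max(Z_l,0).$$
This variable is small. Its mean is $\nu(1+O(1/m))$, because $\mathbb E|Z_l|=\sqrt{2/(\pi m)}\,(1+O(1/m))$. By Lemma 1, the product of the common factors over any $k$ consecutive layers is $e^{\nu k+O(\varepsilon)}$.

Apply Lemma 3 and repeat the estimate (5). Each term of (2) contains each layer's factor exactly once, through either the forward or the backward pass. Hence $\hat K_{a^+}=e^{\nu L}K_{a^+}+O(\varepsilon)$. The eigenvalue statement follows from $\lambda_{\min}(K_a)\ge c$ and $\varepsilon=o(\nu L)$. ∎

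## D Forging a kernel

### D.1 Proof of Theorem 3

Here $\varepsilon\to0$ and $\xi^2=o(1/L)$. Constants may depend on $N$, the targets and $\gamma$. After a small perturbation in a larger space, we may assume that the $u_i$ are affinely independent.

**The state and its target path.** Define
$$X_l=\big((L^2d_l^{ij})_{i<j},\,w_l\big),\qquad w_l=\log q_l^1-\sum_{k\le l}\log T_k^{11}.$$
Let $\mathcal C$ be the set of squared-distance vectors of affinely independent $N$-tuples. It is open and convex, being a linear isomorphic image of the positive definite cone.

Fix a small $\tau>0$ and a large $R$. Define a piecewise linear path $X^*(t)$ for $\tau\le t\le1$ as follows.

- Its distance coordinates move from $(3\pi/\tau)^2$ at $t=\tau$ to $\pi^2\|u_i-u_j\|^2$ at $t=2\tau$, and then stay constant.
- Its last coordinate $w^*(t)$ is zero outside $[2\tau,4\tau]$ and has a single peak of height $R$ at $3\tau$.

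The path has a compact neighborhood $\mathcal K\subset\mathcal C\times\mathbb R$.

Use ReLU up to layer $l_0=\lceil\tau L\rceil$. By Lemma 2 and (6), $X_{l_0}=X^*(\tau)+o(1)$. In these layers, all $q_l^i$ and all interval products of $T_k^{ii}$ are $1+o(1)$.

**One layer can push in any direction.** If $X_{l-1}\in\mathcal K$, then (4) gives, for slope $a$,
$$X_l=X_{l-1}+\zeta_l^{(a)}+O(1/L).$$
Here $\zeta_l^{(a)}$ is the centered version of the vector with coordinates $X_{l-1}^{ij}(V^{ij}-\frac12U^i-\frac12U^j)$ and $U^1-T^{11}$.

Put $z^i=L(g^i-g^1)$. The signs of all $g^i$ in a given coordinate agree with probability $1-o(1)$. So, up to $o(1)$ in mean square, each summand of $\zeta_l^{(a)}$ equals $(1+s_a\operatorname{sgn}g^1)Y$, where
$$Y=\Big(\big((z^i-z^j)^2-X_{l-1}^{ij}(g^1)^2\big)_{i<j},\ (g^1)^2-1\Big).$$

We have $\operatorname{Cov}(g^1,z^i)=O(1/L)$ and $\mathbb E(z^i-z^j)^2=X_{l-1}^{ij}$. Hence the covariance of $(g^1,z^2,\dots,z^N)$ lies in a compact set of positive definite matrices. The coordinates of $Y$ are linearly independent polynomials in these variables. By compactness, $\mathbb E\langle e,Y\rangle^2\ge c$ for all unit vectors $e$.

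Since $s_0\ne s_\eta$, the variable $F=\langle e,\zeta_l^{(0)}-\zeta_l^{(\eta)}\rangle$ satisfies $\mathbb EF^2\ge c/m$ and $\mathbb EF^4\le C/m^2$. Hölder's inequality gives $\mathbb E|F|\ge(\mathbb EF^2)^{3/2}(\mathbb EF^4)^{-1/2}$. Therefore
$$\mathbb E\big[\min_a\langle e,\zeta_l^{(a)}\rangle\,\big|\,\text{past}\big]=-\tfrac12\mathbb E|F|\le-c_0/\sqrt m.\tag{7}$$

**The rule.** Let $E_l=X_l-X^*(l/L)$. Choose $C_0$ so that, whenever $X_{l-1}\in\mathcal K$,
$$\|E_l-E_{l-1}-\zeta_l^{(a_l)}\|\le C_0/L.$$
Put $n=\lfloor c_0L/(C_0\sqrt m)\rfloor$, which tends to infinity. In every $n$-th layer after $l_0$, choose the slope that minimizes $\langle E_{l-1},\zeta_l^{(a)}\rangle$. Use ReLU elsewhere. The budget is $O(\sqrt m)$.

We claim that $\max_{l\ge l_0}\|E_l\|\to0$ in probability. Fix $r>0$ so small that the $r$-neighborhood of the path lies in $\mathcal K$. Put $e_l=E_l/\|E_l\|$, with $e_l=0$ if $E_l=0$. Apply Lemma 1 to the centered versions of $\langle e_{l-1},\zeta_l^{(a_l)}\rangle$, stopped when $X$ leaves $\mathcal K$.

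Suppose that $l_2$ is the first layer with $\|E_{l_2}\|>r$. Let $l_1<l_2$ be the last earlier layer with $\|E_{l_1}\|\le r/2$. Single steps are $o(1)$, so $\|E_l\|\ge r/3$ on $[l_1,l_2]$. For $l_1<l\le l_2$, this gives
$$\|E_l\|-\|E_{l-1}\|\le\langle e_{l-1},\zeta_l^{(a_l)}\rangle+C_0/L+O(\xi^2/r).$$
Summing, and using (7) and the choice of $n$, we obtain
$$\frac r2\le-\frac{c_0}{\sqrt m}\Big(\frac{l_2-l_1}n-1\Big)+\frac{C_0(l_2-l_1)}L+o(1)\le o(1).$$
This contradiction proves the claim.

**The resulting kernel.** For $k>l_0$, up to errors $O(\xi^2+L^{-2})$, we may replace $\log(U_k^i/U_k^1)$ by $U_k^i-U_k^1$, and $\log(T_k^{ij}/T_k^{11})$ by $T_k^{ij}-T_k^{11}$. For each slope, these differences have conditional means $0$ and $-\kappa_a\theta_{k-1}^{ij}$. Their variances are $o(1/m)$, because all angles are $O(1/L)$.

Over the nonadaptive layers, their deviations sum to $O(\varepsilon)$ by Lemma 1. Over the $O(\sqrt m)$ adaptive layers, the absolute deviations sum to $o(1)$ by Markov's inequality. Also $\kappa_{a_k}=1/\pi$ in all but $o(L)$ layers. Thus, uniformly in $l$,
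$$\frac{q_l^i}{q_l^1}=1+o(1),\qquad
\prod_{k=l}^{L-1}\frac{T_k^{ij}}{T_k^{11}}=e^{-(1-l/L)\|u_i-u_j\|}+o(1).\tag{8}$$
The second formula holds for $l>2\tau L$, and for all $l$ if $i=j$.

Let $\Pi=\prod_{k=1}^{L-1}T_k^{11}$, which is bounded above and below by Lemma 2. By definition, $q_{l-1}^1\prod_{k\ge l}T_k^{11}=\Pi e^{w_{l-1}}$. Insert (8) and Lemma 3 into (2), and bound the first $2\tau L$ terms by Cauchy–Schwarz. This gives
$$\left|\frac{\hat K^{ij}}\Pi-\int_{2\tau}^1e^{w^*(t)}e^{-(1-t)\|u_i-u_j\|}\,dt\right|\le2\tau+o(1).$$
As $R\to\infty$, the integral of $e^{w^*}$ diverges and its mass concentrates at $3\tau$. The normalized entries therefore approach $e^{-(1-3\tau)\|u_i-u_j\|}$. Choosing $\tau$ small and then $R$ large proves the theorem. ∎

### D.2 Proof of Corollary 5

Part 1 follows from Theorem 1 and $\lambda_{\min}(K_a)\ge c$.

For part 2, take orthonormal vectors $e_0,\dots,e_N$ and put $u_i=\frac{\log2}{\sqrt2}e_i+ty_ie_0$, where $4t^2=\log^26-\log^22$. Their Laplace kernel is
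$$K^*=\tfrac12I+\tfrac13\mathbf 1\mathbf 1^\top+\tfrac16yy^\top.$$
It is positive definite and dominates $yy^\top/6$, so $y^\top(K^*)^{-1}y\le6$. Apply Theorem 3 with sufficiently small $\gamma$ to each of the finitely many label vectors. ∎

## E Skip connection search

We return to the activations $\sigma_a$ and consider one input. Assume $L\xi\le c$. All estimates below hold on likely events.

### E.1 Relevant Lemmas

Write $\chi_l=\chi_{a_l}$, $\mu_l=(1-a_l)/\sqrt{2\pi}$ and $\beta_l=\alpha_l+\chi_l$. Starting from $\bar q_0=1$, define
$$Q_l=\beta_l+2\alpha_l\mu_l\bar\omega_{l-1},\qquad\bar q_l=Q_l\bar q_{l-1},\qquad\bar\omega_l=\frac{\mu_l+\alpha_l\bar\omega_{l-1}}{\sqrt{Q_l}}.\tag{9}$$
Since $\alpha_1=0$, no value of $\bar\omega_0$ is needed. By induction, $c\le\bar\omega_l\le1$. Thus $Q_l=\beta_l$ in plain layers, and $Q_l\ge(1+c)\beta_l$ in skip layers.

Put $B_l=\prod_{k=l+1}^{L-1}\beta_k$ and $\Gamma_l=\bar q_{L-1}/\bar q_l$. The ratio $\Gamma_l/B_l$ is nonincreasing in $l$. The proof below identifies the limit as
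$$\Theta^\infty(x,x)=\bar q_{L-1}+\sum_{l=1}^{L-1}\bar q_{l-1}\chi_lB_l.\tag{10}$$

**Lemma 4.** We have $q_l/q_{l-1}=Q_l+O(\xi)$. For a given unit vector $e$ determined by $W_1,\dots,W_l$, we have $|\langle e,b_l\rangle|\le C\xi\sqrt{\Gamma_l}$.

*Proof.* Put $\omega_l=\langle\hat f_l,\mathbf 1\rangle/\sqrt m$. By Bernstein's inequality, $q_l/q_{l-1}$ and $\omega_l$ obey (9) with errors $O(\xi)$. The map $\omega_{l-1}\mapsto\omega_l$ is constant in a plain layer. In a skip layer, its derivative on $[0,1]$ lies between $0$ and $Q_l^{-1/2}\le\sqrt{2/3}$. Hence $\omega_l=\bar\omega_l+O(\xi)$, which gives the first claim.

The layer Jacobian $J_k=\alpha_kI+D_kW_k$ maps $f_{k-1}$ to $f_k$. Write the image of $e$ at layer $k$ as $c_kf_k+v_k$ with $v_k\perp f_k$, and put $n_k=\|v_k\|/\|f_k\|$. Given the earlier layers, $W_kv_{k-1}$ is independent of $W_kf_{k-1}$. Therefore
$$\|J_kv_{k-1}\|^2=(\beta_k+O(\xi))\|v_{k-1}\|^2.$$
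In a skip layer, this gives $n_k\le(1-c)n_{k-1}$ and $|c_k-c_{k-1}|\le Cn_{k-1}$.

In a plain layer, it gives $n_k\le(1+C\xi)n_{k-1}$. There, $\langle J_kv_{k-1},f_k\rangle$ is conditionally a centered Gaussian of variance at most $\|v_{k-1}\|^2q_k/m$, so $|c_k-c_{k-1}|\le C\xi n_{k-1}$.

Summing gives $|c_{L-1}|+n_{L-1}\le Cq_l^{-1/2}$. The final image of $e$ thus has norm $O(\sqrt{\Gamma_l})$. Multiplying by the independent Gaussian vector $W_L$ proves the second claim. ∎

**Lemma 5.** Let $2\le k\le L-1$, and let $M$ be a diagonal matrix determined by the preactivations below layer $k$. With $\langle M\rangle=\operatorname{tr}M/m$,
$$b_{k-1}^\top Mb_{k-1}=b_k^\top\big(\alpha_kM+\langle M\rangle D_k^2\big)b_k+O\big(\|M\|(\xi\|b_k\|^2+\xi^2\Gamma_k)\big).$$

*Proof.* Write $b_{k-1}=\tilde b+r\hat f_{k-1}$, where
$$\tilde b=\alpha_kb_k+\tilde W_k^\top\Delta_k,\qquad r=\langle(W_k-W_k')\hat f_{k-1},\Delta_k\rangle.$$
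Since $\tilde W_k$ is independent of $M$, $b_k$ and $\Delta_k$, Bernstein's inequality gives the stated formula for $\tilde b^\top M\tilde b$.

Lemma 4, applied to $D_kW_k\hat f_{k-1}$, and the independence of $W'_k$ give $|r|\le C\xi(\sqrt{\Gamma_k}+\|b_k\|)$. The remaining difference is
$$2r\langle M\hat f_{k-1},b_{k-1}\rangle-r^2\hat f_{k-1}^\top M\hat f_{k-1}.$$
By Lemma 4 again, it is $O(\|M\|\xi^2(\Gamma_k+\|b_k\|^2))$. ∎

### E.2 Proof of Theorem 4

**Upper bound.** Start from $M_l\in\{I,D_l^2\}$, and put $M_k=\alpha_kM_{k-1}+\langle M_{k-1}\rangle D_k^2$ for $k>l$. Since $\langle D_k^2\rangle=\chi_k+O(\xi)$ and $\alpha_k/\beta_k\le2/3$,
$$\langle M_k\rangle=(1+O(L\xi))\langle M_l\rangle B_l/B_k,\qquad\|M_k\|\le CB_l/B_k.$$
Iterate Lemma 5, and apply Bernstein's inequality to $W_LM_{L-1}W_L^\top$. Using the monotonicity of $\Gamma_k/B_k$, we get
$$\frac{b_l^\top M_lb_l}{B_l}=\langle M_l\rangle+O\Big(L\xi+\xi\sum_{k>l}\frac{\|b_k\|^2}{B_k}+L\xi^2\frac{\Gamma_l}{B_l}\Big).$$
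Since $L\xi\le c$, the choice $M_l=I$ gives $\max_{k\ge l}\|b_k\|^2/B_k\le C(1+L\xi^2\Gamma_l/B_l)$. The choice $M_l=D_l^2$ then gives
$$\|\Delta_l\|^2=(1+O(L\xi))\chi_lB_l+O(L\xi^2\Gamma_l).$$
By (2), (10) and Lemma 4,
$$\Theta(x,x)=(1+O(L\xi))\Theta^\infty(x,x)+O(L^2\xi^2\bar q_{L-1})=(1+O(L\xi))\Theta^\infty(x,x).$$
A union bound with $\Lambda=C\log(NL|\mathcal S|/\delta)$ proves (i).

**Lower bound.** Take $\Lambda=4\log L$. Consider the all-ReLU architectures with no skip connection in layers $l\le L/2$ and a skip connection in every even layer above $L/2$. The odd layers above $L/2$ are free, so there are at least $2^{L/4-2}$ candidates. For each of them, $B_l/\Gamma_l\le Ce^{-c(L-l)}$. Hence (10) gives $\Theta^\infty(x,x)\le C\bar q_{L-1}$.

Fix a candidate and take $x=x_1$. Condition on a forward pass satisfying $q_l/q_{l-1}=Q_l+O(\xi)$ and $\langle D_l^2\rangle=\frac12+O(\xi)$, and also on $W_L$. By homogeneity, $\langle b_l,f_l\rangle=f(x)$. For $l+1\le L/2$, it follows that
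$$b_l=\frac{f(x)}{q_l}f_l+(I-P_l)\tilde W_{l+1}^\top\Delta_{l+1}.$$
Here $D_l$ is an orthogonal projection that fixes $f_l$. It is therefore conditionally likely that, for all such $l$,
$$\|\Delta_l\|^2=\frac{f(x)^2}{q_l}+\|(D_l-P_l)\tilde W_{l+1}^\top\Delta_{l+1}\|^2=\frac{f(x)^2}{q_l}+\big(\tfrac12+O(\xi)\big)\|\Delta_{l+1}\|^2.$$
Since $q_{l+1}=(\frac12+O(\xi))q_l$, we obtain
$$q_l\|\Delta_l\|^2\ge f(x)^2+(1-C\xi)\,q_{l+1}\|\Delta_{l+1}\|^2.$$
Iterating and summing in (2) gives $\Theta(x,x)\ge cL^2f(x)^2$.

Given the forward pass, $f(x)=G\sqrt{q_{L-1}/m}$ with $G$ standard normal. For large $L$, $\mathbb P(G^2\ge L/10)\ge e^{-L/10}$. So each candidate satisfies
$$\Theta(x,x)\ge\frac{cL^3}{m}\,\Theta^\infty(x,x)$$
with probability at least $\frac12e^{-L/10}$. The candidates are independent and $2^{L/4}e^{-L/10}\to\infty$, so one of them does so with probability tending to one. Finally, $\operatorname{tr}\Theta\ge\Theta(x_1,x_1)$ and $\operatorname{tr}\Theta^\infty=N\Theta^\infty(x_1,x_1)$, which proves (ii). ∎
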